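# Undoing Model Edits from the Edited Weights Alone in Cross-Entropy Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Model editing is used to remove sensitive facts from trained weights. Sun et al. (2026) showed that the removed facts leak to an attacker who holds both the old and the new weights. This leaves an apparently safe option: publish only the new ones. We prove that this option fails in a standard model of factual recall, a $d\times d$ softmax associative memory trained to optimality with cross-entropy and weak weight decay.

Suppose the memory stores $n$ one-to-one facts from a polynomially large pool of known Gaussian embeddings, with $d\,\mathrm{polylog}\,d\le n\le d^2/\mathrm{polylog}\,d$. With high probability, a polynomial-time attack recovers every original fact from the edited matrix after *any* update of rank at most $d/\mathrm{polylog}\,d$. It uses no training data and no knowledge of the editor. For updates of nuclear norm at most $\sqrt{n/d}/\mathrm{polylog}\,d$, it also tolerates independent noise of a $1/\mathrm{polylog}\,d$ fraction of the typical weight. The rank and the noise level are optimal up to logarithmic factors.

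Without noise or computational limits, we find the exact threshold. For almost all embeddings and at least $4d$ one-to-one facts, all rank-$r$ edits are uniquely reversible if and only if $r<d/2$.

## 1. Introduction

Locate-then-edit methods treat a feed-forward layer as a key–value memory and overwrite selected entries with a low-rank update (Meng et al., 2022; 2023; Fang et al., 2025). They are often proposed as a cheap way to delete private information.

Sun et al. (2026) observed that the row space of the update reveals the edited subjects. Their attack, KSTER, identifies the subjects and prompts and then asks the pre-edit model for the deleted answers. Their defense, subspace camouflage, moves the row space without raising the rank.

In that threat model the attacker already owns a model containing the secret, and the edit shows where to look. A developer who edits *before* the first release faces a more basic question: *If the old weights are never published, is an edited fact gone?*

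There is good reason to expect so. After the rank-one edit $W'=W(I-kk^\top/\|k\|^2)$, the key $k$ is mapped to zero, and every old value $Wk$ is consistent with $W'$. But this argument treats $W$ as an arbitrary matrix. A trained matrix satisfies optimality conditions, and these make it redundant. Each stored fact has adjusted slightly to the interference from every other fact. We call the adjustments caused by one fact its *echo*. A low-rank edit can remove the fact, but leaves nearly all of the echo in place.

Our results concern a square, single-layer memory that stores one-to-one facts and is trained to optimality with cross-entropy and weight decay.

- **An attack from one checkpoint (Theorem 4.1).** With Gaussian embeddings, weak weight decay and $d\,\mathrm{polylog}\,d\le n\le d^2/\mathrm{polylog}\,d$, we recover all original facts in polynomial time after any update of rank at most $d/\mathrm{polylog}\,d$. This covers ROME, MEMIT, AlphaEdit, subspace camouflage and low-rank adapters up to that total rank. For edits of small nuclear norm, the attack survives random noise within logarithmic factors of the size of the weights.
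- **The exact rank threshold (Theorem 4.2).** For almost all embeddings, memories trained on different sets of at least $4d$ facts differ by an invertible matrix. The threshold for unique reversal is therefore $d/2$.
- **A matching defense (Theorem 5.1).** In the Gaussian setting, a rank-one edit followed by noise a polylogarithmic factor larger than the typical weight hides one fact and preserves all the others.

## 2. Related Work

**Reversing edits.** KSTER and EditForensics (Paladini et al., 2026) both use the pre-edit weights. Closest to our question, Youssef et al. (2025) restore many original outputs from the edited weights alone by discarding the top singular components. Patil et al. (2024), Holmov et al. (2026) and Baser et al. (2026) recover old answers from hidden states, learned masks and learned prompts. These studies are empirical and concern particular editors, so they leave open whether a better low-rank editor would truly delete. For instance, after the edit in Section 1, discarding singular components still maps $k$ to zero. We know of no earlier reconstruction guarantee against all low-rank editors.

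**Reconstruction and unlearning.** Balle et al. (2022) and Haim et al. (2022) reconstruct training data from stationarity conditions. An edited matrix need not be stationary, so those arguments do not apply to it directly. Yu et al. (2025) and Radić et al. (2026) prove other obstructions to matching a retrained model. The echo is a part of the influence function (Koh and Liang, 2017), and our defense follows the idea of masking an unlearning residual with noise (Guo et al., 2020).

**Model and tools.** Memories with random embeddings and one-to-one facts are studied by Nichani et al. (2025) and Giorlandino et al. (2026). Their capacity is $d^2$ up to logarithms. Our iteration is a form of iterative hard thresholding (Blumensath and Davies, 2009). The rank-metric viewpoint comes from coding theory (Delsarte, 1978). Theorem 4.2 uses the familiar argument of analyticity plus one witness, which Nikolaou et al. (2025) applied to transformers.

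## 3. Preliminaries

### 3.1 Model Editing in a Trained Memory

The candidate pool has $M$ prompts with keys $k_s\in\mathbb R^d$ and $V$ objects with embeddings $u_o\in\mathbb R^d$. Let $U\in\mathbb R^{V\times d}$ have rows $u_o^\top$. For a pair $e=(s,o)$, write $k_e=k_s$, $u_e=u_o$ and $A_e=u_ek_e^\top$.

Two pairs are *disjoint* if they share neither prompt nor object. A *matching* is a set of disjoint pairs. The stored facts form a matching $F$, and the trained layer is

$$W(F)=\arg\min_W\ \sum_{e\in F}\ell_e(W)+\frac\lambda2\|W\|_F^2,\qquad \ell_{(s,o)}(W)=-\log\operatorname{softmax}(UWk_s)_o .$$

The editor releases $W'=W(F)+\Delta W+E$. Here $E$ represents optimization error, rounding or deliberate noise. For $N$ edited facts, ROME, MEMIT, AlphaEdit and their camouflaged versions have $\operatorname{rank}\Delta W\le N$.

**Assumption 3.1.** Fix $a\ge2$. Let $\delta=(\log d)^{-b}$, where $b$ is a sufficiently large constant depending on $a$, and let $d$ be sufficiently large. The matching $F$ is fixed and has size $n$. All embeddings are independent $\mathcal N(0,I/d)$ vectors, and

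$$\delta^{-4}d\le n\le\delta^4d^2,\qquad n\le M,V\le d^a,\qquad d^{-a}\le\lambda\le\frac1{2\log V}.$$

Let $\theta$ solve $\lambda\theta=1-p$, where $p=e^\theta/(e^\theta+V-1)$. These will be approximately the logit and the probability of a stored fact. The bounds on $\lambda$ give $p\ge1/2$ and $1\le\theta\le2a\log d$. Put

$$w=p\theta,\qquad \kappa=\frac{\theta w}{1+w},\qquad \eta=\frac n{d^2}.$$

The root-mean-square entry of $W(F)$ is $\sqrt\eta$ up to logarithms (Lemmas B.1–B.3).

**Notation.** We write $x\lesssim y$ for $x\le C(\log d)^Cy$, where $C$ depends on $a$ but **not on $b$**. The symbol $\tilde O(y)$ denotes a term of norm $\lesssim y$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $[Y]_r$ is a best approximation of $Y$ of rank at most $r$.

Let $\mathcal AW=(\langle A_e,W\rangle)_e$ be the vector of all logits, and $\mathcal A_IW$ its restriction to a set $I$ of pairs. Thus $\mathcal A^*x=\sum_ex_eA_e$. The *interference matrix* $Q$ has $Q_{ef}=\langle A_e,A_f\rangle$ for disjoint $e,f$, and $Q_{ef}=0$ otherwise.

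### 3.2 Threat Model

The attacker knows $W'$, the embeddings of the pool, and $\lambda$. As in Sun et al. (2026), the pool contains the true facts. The attacker does not know $W(F)$, the editor, the retained facts, or which prompts were trained or edited. The goal is to output $F$, from which $W(F)$ can be recomputed.

## 4. The Echo Attack

### 4.1 The Echo of a Fact

Storing a fact $e$ adds about $\theta A_e$ to the weights. This shifts the logit of every other fact $i$ by $\theta Q_{ie}$, and training compensates for the shift. Lemma B.4 shows that

$$W(F)-W(F\setminus\{e\})\approx(\text{rank one})-\kappa\sum_{i\in F}Q_{ie}A_i .$$

The last term is the echo. It has Frobenius norm about $\kappa\sqrt\eta$ and is spread over many singular directions. The echoes of different candidate facts are nearly orthogonal, so an echo identifies its source.

The loss function matters. For the Hebbian memory $\sum_{e\in F}A_e$, and for the least-squares memory $(\sum_{e\in F}A_e)(\lambda I+\sum_{e\in F}k_ek_e^\top)^{-1}$, changing $N$ answers changes the weights by rank at most $N$. In those memories a rank-$N$ edit can delete perfectly.

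### 4.2 Attack Stage I: Coarse Readout

The attacker keeps a guess $H$ of the facts and trains a memory $T(H)$ on it. This training uses a clipped gradient, defined in Appendix B.2, which behaves well even for wrong guesses.

The top singular components of $W'-T(H)$ estimate the edit. The attacker subtracts them from $W'$ and reads a new guess from the logits. For scores $z$, let $\operatorname{Round}(z)$ be a matching $H$ that maximizes $\sum_{e\in H}(z_e-\frac12)$.

### 4.3 Attack Stage II: Echo Decoding

Stage I finds most facts but may miss the edited ones. Stage II discards the low-rank part of $W'-T(H)$ and correlates the remainder with the echo of every candidate pair.

> **Algorithm 1: The echo attack.**
> **Input:** $W'$, the embeddings, $\lambda$, and ranks $r,\rho$.
>
> 1. Set $H\leftarrow\emptyset$.
> 2. *Stage I.* Repeat $\lceil2\log_2d\rceil$ times:
>    - $H\leftarrow\operatorname{Round}\big(\theta^{-1}\mathcal A(W'-[W'-T(H)]_r)\big)$.
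> 3. *Stage II.* Repeat $\lceil2\log_2d\rceil$ times:
>    - $Y\leftarrow W'-T(H)$, $\ Z\leftarrow Y-[Y]_\rho$, $\ \hat\eta\leftarrow|H|/d^2$.
>    - $z\leftarrow\mathbf 1_H-(\kappa\hat\eta)^{-1}\big(Q_{\cdot,H}\mathcal A_HZ-\hat\eta\,\mathcal AZ\big)$.
>    - $H\leftarrow\operatorname{Round}(z)$.
> 4. Return $H$.

Each round needs one retraining, one singular value decomposition and one maximum-weight matching, so the running time is polynomial.

### 4.4 Theoretical Guarantees

**Theorem 4.1 (Recovery from one checkpoint).** Under Assumption 3.1, each of the following holds with probability at least $1-1/d$.

**(a)** Algorithm 1 with $r=\lfloor\delta^4d\rfloor$ and $\rho=\lfloor2\delta^2d\rfloor$ returns $F$ simultaneously for all $\Delta W$ and $E$ with
$$\operatorname{rank}\Delta W\le\delta^4d,\qquad\|E\|_F\le\delta\sqrt\eta .$$

**(b)** Let $E$ be independent of the embeddings and have independent, centered, $\sigma$-sub-Gaussian entries, where $\sigma\le\delta\sqrt\eta$. Algorithm 1 with $r=\rho=0$ returns $F$ simultaneously for all $\Delta W$, of any rank, with
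$$\|\Delta W\|_*\le\delta\sqrt{n/d}.$$

Part (a) places no bound on the magnitude of the edit. In both parts the editor may know the training data and the attack, and may use unlimited computation. In part (b), the noise bound applies to *each entry*.

**Theorem 4.2 (Exact rank threshold).** Let $d\ge2$, $\lambda>0$ and $M,V\ge4d$. For Lebesgue-almost every choice of embeddings,
$$\operatorname{rank}\big(W(F)-W(F')\big)=d$$
for all distinct matchings $F,F'$ of size at least $4d$. Consequently, among such matchings, $W(F)+\Delta W$ determines $F$ for all updates of rank at most $r$ if and only if $r<d/2$.

Theorem 4.2 does not use Assumption 3.1. In its setting, deleting even one fact exactly requires an update of full rank. The proofs are in Appendices B and C.

## 5. Defense Strategy: Masking the Echo

A defender can leave the echo in place and cover it with noise. For $B\subseteq F$, let
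$$\Delta W_B=\lambda^{-1}\sum_{e\in B}\nabla\ell_e(W(F)).$$
This is one gradient ascent step, and it uses only the facts to be deleted.

**Theorem 5.1 (Deletion by editing and noise).** Under Assumption 3.1, fix $B\subseteq F$ of size $1\le N\le\delta^2d$. Let $G$ be an independent standard Gaussian matrix and fix $\sigma>0$. With probability at least $1-1/d$:

1. $\operatorname{rank}\Delta W_B\le N$, $\ \|\Delta W_B\|_*\lesssim N$, and $\|W(F)+\Delta W_B-W(F\setminus B)\|_F\lesssim\sqrt{N\eta}$.
2. Given the embeddings, the laws of $W(F)+\Delta W_B+\sigma G$ and $W(F\setminus B)+\sigma G$ are at total variation distance $\lesssim\sqrt{N\eta}/\sigma$.
3. If $\sqrt{N\eta}\le\sigma\le\delta$, every retained fact remains the top prediction on its prompt.

For $N=1$, the choice $\sigma=\sqrt\eta/\delta$ gives distance $o(1)$ and preserves all other facts.

This also shows that both noise bounds in Theorem 4.1 are tight up to logarithms. Take two fact sets of size $n$ that share $n-1$ facts. By item 1, rank-one edits and perturbations of norm $\tilde O(\sqrt\eta)$ send their memories to the same matrix. By item 2, rank-one edits of nuclear norm $\tilde O(1)$ and noise of level $\sqrt\eta/\delta$ make them asymptotically indistinguishable.

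## 6. Conclusion

In the memory model studied here, trained weights form an error-correcting code against low-rank changes. Withholding the old checkpoint does not make an edit a deletion, and neither does disguising its row space. Deletion has to account for the trace that a fact leaves on the other facts. Appendix A states the limits of these results.

## Impact Statement

The attack is analyzed in a mathematical model and was not run on a deployed system. It cautions against accepting changed answers as evidence that data were deleted. Theorem 5.1 gives a countermeasure in the same model.

## References

- Balle, Cherubin, Hayes (2022). Reconstructing training data with informed adversaries. IEEE S&P.
- Baser et al. (2026). The truth beneath the tokens: Prompt-space recovery of knowledge edits in language models. arXiv:2611.10450.
- Blumensath, Davies (2009). Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal.
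- Delsarte (1978). Bilinear forms over a finite field, with applications to coding theory. J. Combin. Theory A.
- Fang et al. (2025). AlphaEdit. ICLR.
- Giorlandino, Goldt, Maillard (2026). Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795.
- Guo, Goldstein, Hannun, van der Maaten (2020). Certified data removal from machine learning models. ICML.
- Haim, Vardi, Yehudai, Shamir, Irani (2022). Reconstructing training data from trained neural networks. NeurIPS.
- Holmov, Youssef, Schoots, Seifert (2026). One mask to rule them all. arXiv:2605.28839.
- Koh, Liang (2017). Understanding black-box predictions via influence functions. ICML.
- Meng et al. (2022). Locating and editing factual associations in GPT. NeurIPS.
- Meng et al. (2023). Mass-editing memory in a transformer. ICLR.
- Nichani, Lee, Bietti (2025). Understanding factual recall in transformers via associative memories. ICLR.
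- Nikolaou et al. (2025). Language models are injective and hence invertible. arXiv preprint.
- Paladini et al. (2026). EditForensics: Detection and extraction of edits in LLMs. arXiv:2612.30760.
- Patil, Hase, Bansal (2024). Can sensitive information be deleted from LLMs? ICLR.
- Radić, Singhal, Sanyal (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.
- Sun, Luo, Wang, Chen, He (2026). Reverse-engineering model editing on language models. ICML. arXiv:2602.10134.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Youssef, Zhao, Seifert, Schlötterer (2025). Tracing and reversing edits in LLMs. arXiv:2505.20819.
- Yu et al. (2025). On the impossibility of retrain equivalence in machine unlearning. arXiv:2510.16629.

## A. Limitation

We treat one square layer with a fixed linear readout and one-to-one facts. We prove nothing about deep transformers and report no experiments. Theorem 4.1 uses independent Gaussian embeddings, and its logarithmic exponents are not optimized. Theorem 4.2 assumes exact weights. The defense addresses only an attacker who lacks the pre-edit checkpoint.

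## B. Theoretical Guarantees for the Echo Attack

### B.1 Preliminaries

Put $\varepsilon=\delta^2$. Assumption 3.1 gives
$$\sqrt\eta\le\varepsilon,\qquad d^{-1/2}\le\varepsilon\sqrt\eta .$$
Hidden logarithms do not depend on $b$. We therefore choose $b$ so that each of the finitely many factors $\tilde O(\delta)$ below is $o(1)$.

For weight matrices, $\tilde O$ refers to the Frobenius norm. For Gram matrices, it refers to the operator norm. Let $K_I$ and $U_I$ have columns $k_e$ and $u_e$, $e\in I$. Define
$$\|Y\|_{(j)}=\max\{\langle Y,L\rangle:\operatorname{rank}L\le j,\ \|L\|_F\le1\}.$$
Call a set of pairs *thin* if it is a union of three matchings and has size at most $d$.

We use Gaussian concentration, Bernstein's inequality and the standard singular value bounds for Gaussian matrices (Vershynin, 2018).

**Lemma B.1 (Geometry).** With probability $1-O(d^{-3a})$, the following hold.

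- **(G1)** Distinct keys have inner product $\tilde O(d^{-1/2})$, and squared norms are $1+\tilde O(d^{-1/2})$. Any $m$ keys form a matrix of norm $\lesssim1+\sqrt{m/d}$. The same holds for the $u_o$. Also $\|\sum_ou_o\|\lesssim\sqrt V$ and $U_FU_F^\top=\frac nd(I+\tilde O(\varepsilon))$.
- **(G2)** For all matchings $I,J$ of size at most $m\le2n$, we have $\|Q_{I,J}\|\lesssim\sqrt m/d$. Moreover, $\mathcal A_I\mathcal A_I^*=\mathrm{Id}+\tilde O(\varepsilon)$ whenever $I$ is such a matching or is thin.
- **(G3)** For every matching $I$ of size $m$ and every $L$ of rank at most $j$,
$$\|\mathcal A_IL\|_1\lesssim(1+\sqrt{m/d})(\sqrt j+\sqrt{m/d})\|L\|_F,\qquad\|\mathcal A_IL\|_1\lesssim(1+m/d)\|L\|_* .$$
- **(G4)** For every thin $B$, we have $Q_{B,F}Q_{F,B}=\eta(\mathrm{Id}+\tilde O(\varepsilon))$.
- **(G5)** For every pair $e$, we have $\|\mathcal A_F^*Q_{F,e}-\eta A_e\|\lesssim\sqrt{\eta/d}$.

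*Proof.* (G1) follows from the standard bounds and a union bound, since there are at most $d^{am}$ sets of $m$ keys or objects.

**(G2).** Let $q$ be the maximum of $\|Q_{I,J}\|$ over matchings of size at most $m$. First suppose that $I$ and $J$ share no prompt or object, and that $|I|\le|J|$. Fix a sign vector $y$ on $I$ and let $Y=\mathcal A^*y$.

Given $Y$, the variables $u_f^\top Yk_f$, $f\in J$, are independent and have sub-exponential norm $O(\|Y\|_F/d)$. Bernstein's inequality and a union bound over the $d^{O(|J|)}$ choices of $(I,J,y)$ give $\|\mathcal A_JY\|_1\lesssim|J|\,\|Y\|_F/d$. Since $\|Y\|_F^2\le(2+q)|I|$, every sign vector $x$ on $J$ satisfies
$$|y^\top Qx|\lesssim d^{-1}\sqrt{(2+q)m}\,\|x\|\|y\| .\tag{1}$$

For general $I,J$, color each prompt and object red or blue independently and uniformly. Restrict $y$ to wholly red pairs and $x$ to wholly blue pairs. Then $y^\top Qx=16\,\mathbb E[y_{\rm red}^\top Qx_{\rm blue}]$, so (1) still holds.

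Decomposing by level sets writes any real $x$ as $\sum_jc_jx_j$, where the $x_j$ have entries in $\{0,\pm1\}$ and $\sum_j|c_j|\|x_j\|\le\sqrt{1+\log m}\,\|x\|$. Hence (1) holds for real vectors, and $q\lesssim\sqrt{(2+q)m}/d$. This implies first $q\lesssim1$ and then $q\lesssim\sqrt m/d$.

Finally, $\mathcal A_I\mathcal A_I^*-\mathrm{Id}-Q_{I,I}$ is symmetric with at most five nonzero entries per row, each $\tilde O(d^{-1/2})$.

**(G3).** Fix $I$ and signs $y$, and let $Y=U_I\operatorname{diag}(y)K_I^\top$. Given $U_I$, this matrix has the law of $(U_IU_I^\top)^{1/2}G/\sqrt d$, where $G$ is a $d\times d$ standard Gaussian matrix. The function $\|G\|_{(j)}$ is 1-Lipschitz and has mean at most $2\sqrt{jd}$. A union bound over $d^{O(m)}$ choices gives
$$\|Y\|_{(j)}\lesssim\|U_I\|(\sqrt j+\sqrt{m/d}).$$
This proves the first inequality. The second follows from $\|Y\|\le\|U_I\|\|K_I\|$.

**(G4).** Fix $B$ and a unit vector $x$ on $B$, and put $X=\mathcal A^*x$. Let $R$ consist of the facts of $F$ that are disjoint from every pair in $B$. Then $|F\setminus R|\le2d$.

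Condition on $U$ and on the keys in $B$. The variables $(Qx)_i=u_i^\top Xk_i$, $i\in R$, are independent centered Gaussians with variances $\sigma_i^2=\|X^\top u_i\|^2/d$. On (G1) and (G2),
$$\sigma_i^2\lesssim d^{-2},\qquad\sum_{i\in R}\sigma_i^2=\|U_R^\top X\|_F^2/d=\eta(1+\tilde O(\varepsilon)).$$
By Bernstein's inequality, $\sum_{i\in R}(Qx)_i^2$ is within $\tilde O(\sqrt{nd}/d^2)=\tilde O(\varepsilon\eta)$ of its conditional mean, except with probability $d^{-Cd}$ for a large constant $C$. Take a union bound over $B$ and over a $1/4$-net of vectors $x$. By (G2), the rows in $F\setminus R$ contribute only $\tilde O(1/d)=\tilde O(\varepsilon^2\eta)$.

**(G5).** For facts $i$ disjoint from $e$, write $u_i=\alpha_i\hat u+u_i^\perp$ and $k_i=\beta_i\hat k+k_i^\perp$, where $\hat u,\hat k$ are the directions of $u_e,k_e$. These four components are independent, and $|\alpha_i|,|\beta_i|\lesssim d^{-1/2}$. Expand
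$$\mathcal A_F^*Q_{F,e}=\|u_e\|\|k_e\|\sum_i\alpha_i\beta_i\,u_ik_i^\top$$
into four blocks. The first is $A_e\sum_i\alpha_i^2\beta_i^2=(\eta+\tilde O(\sqrt n/d^2))A_e$. The two mixed blocks are given by conditionally Gaussian vectors of norm $\lesssim\sqrt n\,d^{-3/2}$. As in (G3), the last block has operator norm $\lesssim\|U_F\|\max_i|\alpha_i\beta_i|\lesssim\sqrt n\,d^{-3/2}$. This equals $\sqrt{\eta/d}$. ∎

We work on this event from now on.

### B.2 The Trained Memory

For an object $o$, define
$$\varphi_o(\xi)=\lambda^{-1}\big(\mathbf 1_o-\operatorname{softmax}(\theta\mathbf 1_o+\xi)\big),\qquad\Lambda_o=D\varphi_o(0).$$
Let $\bar\xi$ be $\xi$ with every coordinate clipped to $[-\delta,\delta]$, and put
$$\psi_o(\xi)=\varphi_o(\bar\xi)+\Lambda_o(\xi-\bar\xi).$$
For $e=(s,o)$ and a matching $I$, set
$$\xi_e(W)=UWk_s-\theta\mathbf 1_o,\qquad\Gamma_I(W)=\sum_{e=(s,o)\in I}U^\top\psi_o(\xi_e(W))k_s^\top,\qquad\Phi_I(W)=W-\Gamma_I(W).$$
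If $\|\xi_e(W)\|_\infty\le\delta$ for all $e\in I$, then $\lambda\Phi_I(W)$ is exactly the gradient of the training objective for $I$.

**Lemma B.2 (Retraining).** For every matching $I$ with $|I|\le2n$, and all $W,D$,
$$\Gamma_I(W+D)-\Gamma_I(W)=-w\mathcal A_I^*\mathcal A_ID+\tilde O\big(\delta\|\mathcal A_ID\|+\delta\sqrt\eta\,\|D\|_F\big).\tag{2}$$
The map $\Phi_I$ has a unique zero $T(I)$, and
$$\|W-T(I)\|_F\le2\|\Phi_I(W)\|_F,\qquad\|T(I)\|_F\lesssim\sqrt n .\tag{3}$$

*Proof.* For a pair with object $o$, call coordinate $o$ its *own* coordinate. Use the dual norms
$$|\xi|^2=\xi_o^2+V^{-1}\sum_{j\ne o}\xi_j^2,\qquad|c|_*^2=c_o^2+V\sum_{j\ne o}c_j^2 .$$

We have $D\varphi_o=-(\operatorname{diag}\pi-\pi\pi^\top)/\lambda$, where $\pi$ is the softmax vector. For distinct $j,l\ne o$, the entries of $\Lambda_o$ are
$$(\Lambda_o)_{oo}=-w,\quad(\Lambda_o)_{oj}=\frac w{V-1},\quad(\Lambda_o)_{jj}=O(\theta/V),\quad(\Lambda_o)_{jl}=O(\theta/V^2).$$
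Any symmetric matrix with entries of these sizes has norm $O(\theta)$ from $|\cdot|$ to $|\cdot|_*$.

On the cube $\|\xi\|_\infty\le\delta$, every $\pi_j$ and $1-\pi_j$ changes by a factor $1+O(\delta)$. So does every entry of $D\varphi_o$. Clipping is 1-Lipschitz. Hence $\psi_o-\Lambda_o$ is $\tilde O(\delta)$-Lipschitz and $\psi_o$ is $\tilde O(1)$-Lipschitz. Also $\psi_o(0)_o=\theta$ and $|\psi_o(0)|_*\lesssim1$.

Own coordinates are read by $\mathcal A_I$ and written by $\mathcal A_I^*$, and $\|\mathcal A_I\|^2\le2$. For the other coordinates, (G1) gives
$$\sum_{e\in I}\frac{\|UDk_e\|^2}V\lesssim\eta\|D\|_F^2,\qquad\Big\|\sum_{e\in I}U^\top c_ek_e^\top\Big\|_F^2\lesssim\frac{d+|I|}{d^2}\sum_{e\in I}|c_e|_*^2,\tag{4}$$
where each $c_e$ vanishes in its own coordinate. Thus the contribution of $\psi_o-\Lambda_o$ fits in the error term of (2).

It remains to treat $\Lambda_o$. Its own–own entry gives $-w\mathcal A_I^*\mathcal A_ID$. Its other–other block gives $\tilde O(\eta\|D\|_F)$ by (4). Put $\bar u_e=(\sum_ju_j-u_e)/(V-1)$. The mixed blocks give the map $D\mapsto w\sum_e(\bar u_e^\top Dk_e)A_e$ and its adjoint. These have norm $\lesssim V^{-1/2}\|K_I\|+V^{-1}\lesssim d^{-1/2}\le\varepsilon\sqrt\eta$. This proves (2).

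By (2), $\Phi_I$ is $4\theta$-Lipschitz and satisfies $\langle\Phi_I(W+D)-\Phi_I(W),D\rangle\ge\frac12\|D\|_F^2$. So $W\mapsto W-\Phi_I(W)/(32\theta^2)$ is a contraction. This gives the unique zero and the first bound in (3). For the second, take $W=0$. ∎

Polylogarithmically many steps of this contraction compute $T(I)$ to accuracy $d^{-3}$. The error terms below absorb this inaccuracy.

**Lemma B.3 (All logits are nearly ideal).** Fix a matching $I$ with $|I|\le n$. With probability $1-O(d^{-a})$,
$$\|\mathcal AT(I)-\theta\mathbf 1_I\|_\infty\lesssim\varepsilon,\qquad\text{and hence}\qquad T(I)=W(I).$$

*Proof.* Fix a prompt $s$. Let $I^s$ be $I$ without its fact on $s$, if there is one, and put $W^s=T(I^s)$. Set $T=0$ whenever there is no unique zero, so that $(W^s,U)$ is independent of $k_s$.

**Step 1: $\|W^{s\top}u_o\|\lesssim\sqrt{n/d}$ for every $o$.** Remove from $I^s$ the fact $f$ with object $o$, if there is one, and call the result $I^\circ$. Replace $u_o$ by an independent copy $u_o^\circ$. Let $W^\circ$ be the zero for $I^\circ$ with these embeddings.

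Lemmas B.1 and B.2 also apply to the new embeddings, so $\|W^\circ\|_F\lesssim\sqrt n$. Since $W^\circ$ is independent of $u_o$ and $k_f$,
$$\|W^{\circ\top}u_o\|+\|W^\circ k_f\|\lesssim\sqrt{n/d}.$$

With the original embeddings, $\Phi_{I^s}(W^\circ)$ is the sum of three terms.

- Restoring $u_o$ inside the logits changes one non-own coordinate of each fact in $I^\circ$. The effect is $\lesssim V^{-1/2}\|W^\circ\|_F\|K_{I^\circ}\|\lesssim\sqrt{n/d}$.
- Restoring $u_o$ in the outer factor $U^\top$ contributes $(u_o^\circ-u_o)\sum_e(c_e)_ok_e^\top$, where the $c_e$ are the values of $\psi$. Since $\sum_e|c_e|_*^2\lesssim n$, its norm is $\lesssim\sqrt{n/V}\,\|K_{I^\circ}\|\lesssim\sqrt{n/d}$.
- Restoring $f$ contributes a term of norm $\lesssim1+\|W^\circ k_f\|\lesssim\sqrt{n/d}$.

By (3), $\|W^s-W^\circ\|_F\lesssim\sqrt{n/d}$, which proves the claim.

**Step 2: Restoring the prompt.** Independence of $k_s$ now gives $\|UW^sk_s\|_\infty\lesssim\sqrt\eta\le\varepsilon$. This settles the case in which $s$ carries no fact.

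Otherwise, let $e$ be that fact and put $W^+=W^s+\theta A_e$. By (G1), $\|\xi_e(W^+)\|_\infty\lesssim\varepsilon$, so $\Gamma_{\{e\}}(W^+)=\theta A_e+\tilde O(\varepsilon)$. By (2) and (G2), $\Gamma_{I^s}(W^+)-\Gamma_{I^s}(W^s)=\tilde O(\sqrt\eta)$. Thus $\Phi_I(W^+)=\tilde O(\varepsilon)$, and (3) gives $T(I)=W^+ +\tilde O(\varepsilon)$.

A union bound over $(s,o)$ proves the logit bound. Since $\tilde O(\varepsilon)\le\delta$, clipping is inactive at $T(I)$. Hence $T(I)$ is the stationary point of the strictly convex training objective. ∎

From now on write $W=W(F)=T(F)$.

### B.3 The Echo of a Set of Facts

**Lemma B.4 (Echo expansion).** Let $H$ be any matching such that $B=F\triangle H$ has size at most $t\le\varepsilon d$. Put
$$R=F\cap H,\quad x=\mathbf 1_F-\mathbf 1_H,\quad v=Q_{R,B}x,\quad X=\Gamma_{F\setminus H}(W)-\Gamma_{H\setminus F}(T(H)).$$
Then $\operatorname{rank}X\le t$, $\ \|X\|_*\lesssim t$, $\ \|v\|\lesssim\sqrt{\eta t}$, and
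$$W-T(H)=X+S_0+\tilde O(\delta\sqrt{\eta t}),\qquad S_0=-\kappa\mathcal A_R^*v .$$
Moreover, $\|S_0\|_{(j)}\lesssim\delta\sqrt{\eta t}$ for every $j\le4\varepsilon d$.

*Proof.* The rank bound is immediate, and (G2) bounds $v$. Let $h=\mathcal A^*x$. Every pair of $R$ is disjoint from every pair of $B$, so $\mathcal A_Rh=v$.

We use the following consequence of (4). If a matching $I$ has size at most $t$ and $\sum_{e\in I}|\xi_e(W_1)|^2\lesssim\varepsilon^2t$, then
$$\Gamma_I(W_1)=\mathcal A_I^*y+\tilde O(\varepsilon\sqrt{\eta t})\quad\text{for some $y$ with }\|y-\theta\mathbf 1_I\|\lesssim\varepsilon\sqrt t .\tag{5}$$
Indeed, $y$ collects the own coordinates, and the other coordinates contribute $\tilde O(\sqrt{t/d})$.

By (G1), $\|\mathcal Ah-x\|_\infty\lesssim d^{-1/2}+t/d\lesssim\varepsilon$. With Lemma B.3, this shows that $W^+=W-\theta h$ satisfies $\|\xi_e(W^+)\|_\infty\lesssim\varepsilon$ for every $e\in H$. By (5) and (2),
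$$\Phi_H(W^+)=\big[\Gamma_{F\setminus H}(W)-\Gamma_{H\setminus F}(W^+)-\theta h\big]+\big[\Gamma_R(W)-\Gamma_R(W^+)\big]=\tilde O(\varepsilon\sqrt t).$$
Therefore $T(H)=W^++\tilde O(\varepsilon\sqrt t)$, and (5) applies to both terms of $X$.

We obtain $X=\mathcal A_B^*y+\tilde O(\varepsilon\sqrt{\eta t})$ with $\|y-\theta x\|\lesssim\varepsilon\sqrt t$. In particular, $\|X\|_*\le\sqrt t\,\|X\|_F\lesssim t$. By (G2),
$$\mathcal A_RX=\theta v+\tilde O(\varepsilon\sqrt{\eta t}).$$

Let $D=W-T(H)$ and $\zeta=\mathcal A_RD$. We have $\|D\|_F\lesssim\sqrt t$. Subtracting the two fixed-point equations and using (2) gives
$$D=X-w\mathcal A_R^*\zeta+\tilde O(\delta\|\zeta\|+\delta\sqrt{\eta t}).$$
Apply $\mathcal A_R$ and use (G2):
$$(1+w)\zeta=\theta v+\tilde O(\delta\|\zeta\|+\delta\sqrt{\eta t}).$$
Hence $\zeta=\theta v/(1+w)+\tilde O(\delta\sqrt{\eta t})$. Substituting this proves the expansion.

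For the last claim, let $\operatorname{rank}L\le j$ and $\|L\|_F\le1$. We bound $\langle\mathcal A_RL,v\rangle$. Let $I$ index the $d$ entries of $\mathcal A_RL$ that are largest in absolute value. They contribute at most
$$2\|Q_{I,B}\|\sqrt t\lesssim\sqrt{t/d}\le\varepsilon\sqrt{\eta t}.$$
For $m>d$, (G3) bounds the $m$-th largest entry by $\tilde O(\sqrt{j/(md)}+1/d)$. The remaining entries therefore have Euclidean norm $\lesssim\sqrt{j/d}+\sqrt\eta\lesssim\delta$. They contribute $\tilde O(\delta\|v\|)$. ∎

### B.4 Recovery by Algorithm 1

**Lemma B.5 (Truncation and rounding).**

1. If $\operatorname{rank}L\le j$, then $\|[L+S]_j-L\|_F\le2\|S\|_{(2j)}$.
2. If $H'=\operatorname{Round}(z)$, then $|H'\triangle F|\le2\|(z-\mathbf 1_F)_{H'\triangle F}\|_1$.

*Proof.* For $\hat L=[L+S]_j$, expanding $\|L+S-\hat L\|_F^2\le\|S\|_F^2$ gives $\|\hat L-L\|_F^2\le2\langle S,\hat L-L\rangle$. This proves item 1. Item 2 follows by rearranging $\sum_{H'\setminus F}(z_e-\frac12)\ge\sum_{F\setminus H'}(z_e-\frac12)$. ∎

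**Proof of Theorem 4.1.** For a matching $H$, put
$$C_e^H=\mathcal A_H^*Q_{H,e}-\frac{|H|}{d^2}A_e .$$
The scores in Stage II are $z_e=\mathbf 1_H(e)-\langle C_e^H,Z\rangle/(\kappa\hat\eta)$.

By (G2), $\|C_e^F\|_F\lesssim\sqrt\eta$. In case (b), with probability $1-O(d^{-2})$, every pair $e$ therefore satisfies
$$|\langle A_e,E\rangle|\lesssim\sigma,\qquad|\langle C_e^F,E\rangle|\lesssim\sigma\sqrt\eta .\tag{6}$$
The rest of the proof is deterministic, so it holds for all allowed edits at once.

**Stage I, case (a).** Suppose $t=|H\triangle F|\le n$, and let $m$ be the number of errors after the next round. All logits of $W$ are $\tilde O(1)$, so
$$\Phi_H(W)=\Gamma_{F\setminus H}(W)-\Gamma_{H\setminus F}(W)=\tilde O(\sqrt t).$$
By (3), $\|W-T(H)\|_F\lesssim\sqrt t$. Lemma B.5(1) then gives
$$W'-[W'-T(H)]_r=W+E+L,\qquad\operatorname{rank}L\le2r,\quad\|L\|_F\lesssim\sqrt{t+1}.$$
Lemma B.3 gives $\|\theta^{-1}\mathcal A(W+E)-\mathbf 1_F\|_\infty\le1/4$. By Lemma B.5(2) and (G3),
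$$m\lesssim\sqrt{t+1}\,\big(\sqrt r+\sqrt{rm/d}+m/d\big).$$

The last term is absorbed into the left side because $\sqrt{t+1}/d\lesssim\varepsilon$. Thus $m\lesssim\sqrt{(t+1)r}+(t+1)r/d$. Since $r\le\varepsilon^2d$, we get
$$m\le t/2+\varepsilon d/4 .$$
Starting from $t=n$, the number of errors never exceeds $n$. It is at most $\varepsilon d$ at the end of Stage I.

**Stage I, case (b).** Here $L=\Delta W$. Using (6) and the second bound in (G3), the same argument gives $m\lesssim(1+m/d)\|\Delta W\|_*$. Hence $m\lesssim\delta\sqrt{n/d}$, and in particular $m\le\varepsilon d$.

**Stage II.** Let $t=\max(1,|H\triangle F|)\le\varepsilon d$, and use the notation of Lemma B.4. We claim that every matching $J$ with $|J|\le t$ satisfies
$$\|(z-\mathbf 1_F)_J\|_1\lesssim\delta t .\tag{7}$$

Write $\mathcal CZ=(\langle C_e^H,Z\rangle)_{e\in J}$. By (G2), $\|\mathcal CZ\|\lesssim\sqrt\eta\,\|Z\|_F$. For the echo,
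$$\mathcal CS_0=-\kappa Q_{J,R}Q_{R,B}x+\tilde O(\varepsilon\eta\sqrt t)=-\kappa\eta\,x_J+\tilde O(\varepsilon\eta\sqrt t).$$
The first equality uses $\mathcal A_H\mathcal A_H^*=\mathrm{Id}+\tilde O(\varepsilon)$ and $\hat\eta\|S_0\|_F\lesssim\varepsilon\eta\sqrt t$. For the second, replacing $R$ by $F$ changes the matrix product by $\tilde O(t/d^2)$. Then (G4) applies to the thin set $J\cup B$.

Also $\hat\eta=\eta(1+O(\varepsilon))$. Therefore (7) holds whenever $Z=S_0+\tilde O(\delta\sqrt{\eta t})$.

*Case (a).* Lemma B.4 gives $Y=(\Delta W+X)+S$, where $S=S_0+\tilde O(\delta\sqrt{\eta t})$. We have $\operatorname{rank}(\Delta W+X)\le\rho$ and $\|S\|_{(2\rho)}\lesssim\delta\sqrt{\eta t}$. By Lemma B.5(1), $Z$ has the required form.

*Case (b).* Now $Z=Y$ contains the additional terms $\Delta W+X+E$, and $t\lesssim\delta\sqrt{n/d}$. We have
$$C_e^F-C_e^H=\sum_{f\in B}x_fQ_{fe}A_f+O(t/d^2)A_e .$$
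By (G1), this difference has operator norm $\lesssim1/d$. By (6), its inner product with $E$ is $\tilde O(t\sigma/d)$. Together with (G5) and (6), this gives
$$|\langle C_e^H,\Delta W+X+E\rangle|\lesssim\sqrt{\eta/d}\,(\|\Delta W\|_*+t)+\sigma\sqrt\eta+t\sigma/d\lesssim\delta\eta .$$
Each score changes by $\tilde O(\delta)$, so (7) holds in this case too.

Finally, the bound in (7) is at most $t/10$. Let $H'=\operatorname{Round}(z)$ and $m=|H'\triangle F|$. Split $H'\triangle F$ into at most $m/t+2$ matchings of size at most $t$. Lemma B.5(2) gives $m\le m/5+2t/5$, so $m\le t/2$.

The number of errors thus halves in each round, reaches zero, and stays there. The total failure probability is $O(d^{-2})$, which is at most $1/d$. ∎

## C. Theoretical Guarantees for the Exact Rank Threshold

**Proof of Theorem 4.2.** The training objective is analytic, and its Hessian is at least $\lambda\,\mathrm{Id}$. By the analytic implicit function theorem, $\det(W(F)-W(F'))$ is an analytic function of the embeddings. A nonzero analytic function vanishes only on a null set, and there are finitely many pairs $F,F'$. So it suffices to find, for each pair, one choice of embeddings with nonzero determinant.

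By symmetry, assume $F\setminus F'\ne\emptyset$. We will select $d$ facts $(s_i,o_i)$ of $F$. We also select $d$ spare objects, different from all $o_i$ and from the objects that $F'$ assigns to the $s_i$, and give them the embeddings $-u_{o_i}$.

All other keys and object embeddings are zero. Then $\mu(v)=U^\top\operatorname{softmax}(Uv)$ satisfies $\mu(0)=0$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

**Case 1: $|F\setminus F'|\ge3d$.** Join two facts of $F\setminus F'$ if $F'$ assigns the object of one to the prompt of the other. This graph has maximum degree two, so it contains an independent set of $d$ facts. Select these, and set $k_{s_i}=u_{o_i}=\mathbf e_i$.

Under $F'$, every nonzero key is unused or has an object with zero embedding. Hence $W(F')=0$. Under $F$, the objective separates over columns, and symmetry gives $W(F)=\beta I$ with $\beta>0$.

**Case 2: $|F\setminus F'|<3d$.** Then $|F\cap F'|>d$. Select $(s_1,o_1)\in F\setminus F'$ and select the other facts from $F\cap F'$. With $g=(1,\dots,1)^\top$, set
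$$k_{s_1}=\mathbf e_1,\quad u_{o_1}=\gamma g,\qquad k_{s_i}=\mathbf e_i+\tau\mathbf e_1,\quad u_{o_i}=\mathbf e_i\quad(i\ge2).$$
If $F'$ assigns an object to $s_1$, that object has zero embedding.

Let $D=W(F)-W(F')$. At $\tau=0$ the columns decouple, and $D=q\mathbf e_1^\top$, where $\lambda q=\gamma g-\mu(q)$. For $i\ge2$, let $\Sigma_i$ be the derivative of $\mu$ at the common $i$-th column for $\tau=0$. For small $\tau$, stationarity gives
$$\lambda D\mathbf e_i=\mu(W(F')k_{s_i})-\mu(W(F)k_{s_i})=-\Sigma_i(D\mathbf e_i+\tau q)+O(\tau^2).$$
Thus $D\mathbf e_1=q+O(\tau)$ and $D\mathbf e_i=-\tau P_iq+O(\tau^2)$, where $P_i=(\lambda I+\Sigma_i)^{-1}\Sigma_i$. It suffices to show that $q,P_2q,\dots,P_dq$ are independent for some $\gamma$.

Let $\gamma\to0$. Then $q/\gamma$ tends to
$$q_0=\big(\lambda I+\operatorname{diag}(0,2/V,\dots,2/V)\big)^{-1}g,$$
which has no zero coordinate. The common $i$-th column tends to $\beta\mathbf e_i$, with the same $\beta>0$ for every $i\ge2$.

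Put $\Omega=V-2+2\cosh\beta$. The limit of $\Sigma_i$ is diagonal. Its first entry is $0$, its $i$-th entry is $\alpha=2\cosh\beta/\Omega-4\sinh^2\beta/\Omega^2$, and its other entries equal $\alpha'=2/\Omega$. We have
$$\alpha-\alpha'=\frac{2(\cosh\beta-1)(V-4)}{\Omega^2}>0 .$$

In the limit, $q_0$ is the only one of the $d$ vectors with a nonzero first coordinate. After rescaling rows, the remaining coordinates of $P_2q_0,\dots,P_dq_0$ form the matrix
$$(f(\alpha)-f(\alpha'))I+f(\alpha')\mathbf 1\mathbf 1^\top,\qquad f(x)=\frac x{\lambda+x}.$$
This matrix is positive definite. Choosing $\gamma\ne0$ small and then $\tau\ne0$ small gives $\det D\ne0$.

**The threshold.** If $W(F)+\Delta W=W(F')+\Delta W'$ with both updates of rank below $d/2$, then $W(F)-W(F')$ is singular, so $F=F'$. Conversely, any $d\times d$ matrix is a difference of two matrices of rank at most $\lceil d/2\rceil$. At that rank, any two memories can be edited into the same matrix. ∎

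## D. Theoretical Guarantees for the Defense

**Proof of Theorem 5.1.** Apply Lemma B.3 to $F$ and to $H=F\setminus B$. Then $T(H)=W(H)$, and clipping is inactive at $W(F)$. In Lemma B.4 we therefore have $X=\Gamma_B(W(F))=-\Delta W_B$. Since $\|S_0\|_F\lesssim\sqrt{N\eta}$, item 1 follows.

Two Gaussian laws with covariance $\sigma^2\mathrm{Id}$ and means at distance $h$ have total variation distance at most $h/(2\sigma)$. This gives item 2.

By Lemma B.3, item 1 and a Gaussian union bound, every released logit is within $\tilde O(\varepsilon+\sqrt{N\eta}+\sigma)$ of the corresponding entry of $\theta\mathbf 1_{F\setminus B}$. Under the condition of item 3, this error is $\tilde O(\delta)<\theta/2$. Every retained fact is therefore the top prediction on its prompt. ∎
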